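# The Price of a Random Box in Unbiased Multi-index Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased multi-index Monte Carlo estimator sums mixed differences over a random box $\{\alpha\le N\}$, whereas deterministic multi-index methods use general downward closed index sets. We ask how much efficiency the box loses when the law of $N$ is chosen optimally. For uncorrelated increments and the cost $2^{|\alpha|}$, the worst-case loss in the work–variance product is a factor of exactly $2$ with two indices and exactly $16/5$ with three. With $d$ indices it lies between $(1.488\ldots-o(1))^d$ and $1.5^d$. The lower bound comes from affine permutations and parking functions. For every cost of product form the loss is at most $2^d$, and for two indices the sharp universal constant is $e$.

**Key words.** Monte Carlo, multi-index discretization, random truncation, fractional covering, parking functions.

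## 1. Introduction

Multilevel Monte Carlo [2] writes an expectation as a sum of increments and samples the expensive increments rarely. Stopping the sum at a random level removes the discretization bias [4, 5]. When there are $d$ discretization parameters, multi-index Monte Carlo (MIMC) [3] uses the mixed differences $\Delta S_\alpha$, $\alpha\in\mathbb N_0^d$, of approximations $S_\alpha$ to a random variable $S$. Crisan, Del Moral, Houssineau and Jasra [1] combined the two ideas in the estimator
$$Z=\sum_{\alpha\le N}\frac{\Delta S_\alpha}{F_\alpha},\qquad F_\alpha=\mathbb P(N\ge\alpha),$$
where $N$ is a random vector.

To choose $N$, they propose to minimise variance times expected time over all positive non-increasing nets $F$ with $F_0=1$ [1, Section 3.3]. For $d\ge2$ such a net need not come from a random vector. For instance, $F_{00}=F_{10}=F_{01}=1$ and $F_{11}=1/2$ would give $\mathbb P(N=0)=-1/2$. A non-increasing net of finite cost is instead the inclusion probability of a random finite *down-set*, namely $\{\alpha:F_\alpha>U\}$ with $U$ uniform on $(0,1)$.

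There are therefore two design problems, one over boxes and one over down-sets. In deterministic MIMC, a box can have a worse order of complexity than a simplex [3]. This suggests a question: *how much worse can the best random box be than the best random down-set?*

### 1.1. Contribution and Structure

We call the worst-case ratio the *price* of the box. For the cost $2^{|\alpha|}$ considered in [1], we determine it exactly for $d\le3$. We also show that it grows exponentially with $d$, and we locate the base to within one percent. The exact price for $d\ge4$ remains open.

For $d=1$ the two problems coincide, and the optimal law was found by Rhee and Glynn [5] and Kahalé [6]. The solution given in [1] takes all components of $N$ equal and reduces to that case. Single-term estimators, used with several indices in [8] and optimised with one index in [5, 9], have no shape constraint. We know of no earlier bound on the loss for general $N$.

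By duality, the price is the best constant with which an inequality on boxes extends to unions of boxes. Extensions of this kind are known for product weights, in rectangular Hardy inequalities [10, 11] and bi-parameter Carleson embeddings [12]. Finiteness of the constant belongs to that circle of ideas; our contribution is its value. Elementary covering arguments give only $2^{d-1}$ for the cost $2^{|\alpha|}$, and $e^{d-1}$ for a general product cost.

Section 2 defines the price and establishes the duality. Section 3 contains the main results and their proofs. Section 4 gives numerical values and examples, and Section 5 lists what is left open.

## 2. Notation and Preliminary Results

Vectors are ordered componentwise, $|\alpha|=\sum_i\alpha_i$, and $e_i$ is the $i$th unit vector. A *box* is a set $\mathcal I_0^z=\{\alpha\in\mathbb N_0^d:\alpha\le z\}$. A *down-set* is a union of boxes.

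The increment at $\alpha$ has mean $m_\alpha$, variance $v_\alpha$ and cost $t_\alpha$. We assume that $\inf_\alpha t_\alpha>0$ and that $\mathbb ES_{(n,\dots,n)}\to\mathbb ES$. Write $t(D)=\sum_{\alpha\in D}t_\alpha$ and $T(z)=t(\mathcal I_0^z)$. The cost $t_\alpha=2^{|\alpha|}$ is called *dyadic*.

Unless stated otherwise the increments are uncorrelated, as they are in the independent-sum estimator of [1]. The efficiency criterion is
$$g(F)=\Big(\sum_\alpha \frac{v_\alpha}{F_\alpha}\Big)\Big(\sum_\alpha t_\alpha F_\alpha\Big),$$
with $0/0=0$. It is invariant under scaling of $F$. If $m_\alpha=0$ for $\alpha\ne0$, it is exactly the objective of [1, Section 3.3]. In general, stratification removes the contribution of the means, as Vihola [7, Theorem 19] showed for $d=1$.

**Lemma 2.1.** *Let $\mathcal D(U)$ be a random finite down-set, generated from a uniform variable $U$ independent of the increments, with $\mathbb P(\alpha\in\mathcal D(U))=F_\alpha>0$. Suppose that $\sum v_\alpha/F_\alpha$ and $\sum|m_\alpha|/\sqrt{F_\alpha}$ are finite. Let $\bar Z_n$ be the average of $n$ independent realisations of $\sum_{\alpha\in\mathcal D(U)}\Delta S_\alpha/F_\alpha$, the $j$th of which has $U$ uniform on $((j-1)/n,j/n)$. Then $\bar Z_n$ is unbiased, its expected time is $n\sum t_\alpha F_\alpha$, and $n\operatorname{var}\bar Z_n\to\sum v_\alpha/F_\alpha$.*

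*Proof.* With $I_\alpha=\mathbb I\{\alpha\in\mathcal D(U)\}$, one realisation equals
$$\sum_\alpha(\Delta S_\alpha-m_\alpha)I_\alpha/F_\alpha+h(U),\qquad h(U)=\sum_\alpha m_\alpha I_\alpha/F_\alpha .$$
Both series converge in $L^2$, the first by orthogonality and the second by the triangle inequality. Hence $\mathbb E\bar Z_n=\sum m_\alpha=\mathbb ES$. Moreover $n\operatorname{var}\bar Z_n=\sum v_\alpha/F_\alpha+\|h-h_n\|_2^2$, where $h_n$ is obtained by averaging $h$ over each stratum, and $h_n\to h$ in $L^2$. The expected time follows by linearity. ∎

A *survival net* is a net $G_\alpha=\sum_{z\ge\alpha}\pi_z$, where $\pi$ is a finite measure on $\mathbb N_0^d$. It corresponds to a random box with $\mathbb P(N=z)\propto\pi_z$, and
$$\sum_\alpha t_\alpha G_\alpha=\sum_z\pi_zT(z).$$

Let $g_{\rm box}$ be the infimum of $g$ over survival nets, and $g_{\rm mon}$ its infimum over non-negative non-increasing nets. Requiring strict positivity changes neither, since one can add a small multiple of the survival net of $\pi_z=2^{-|z|}/T(z)$. The *price* is
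$$\kappa(t)=\sup\{g_{\rm box}/g_{\rm mon}\ :\ v\ge0,\ 0<g_{\rm mon}<\infty\}.$$
For the dyadic cost we denote it by $\kappa_d$.

A *packing* is a finitely supported measure $\mu$ such that $\mu(\mathcal I_0^z)\le T(z)$ for all $z$. Integrating this condition against $\pi$ gives, for every survival net $G$,
$$\sum_\alpha\mu_\alpha G_\alpha\le\sum_\alpha t_\alpha G_\alpha .\tag{1}$$
The Cauchy–Schwarz inequality then gives
$$g_{\rm box}\ge\Big(\sum_\alpha\sqrt{v_\alpha\mu_\alpha}\Big)^2.\tag{2}$$

**Lemma 2.2.** *The price $\kappa(t)$ is the supremum of $\mu(D)/t(D)$ over packings $\mu$ and non-empty finite down-sets $D$. When it is finite, every non-increasing $F\ge0$ of finite cost is dominated by a survival net $G$ with $\sum t_\alpha G_\alpha\le\kappa(t)\sum t_\alpha F_\alpha$.*

*Proof.* Let $C$ be the supremum. Given $\mu$ and $D$ with $\mu(D)>0$, take $v=\mu\mathbb I_D$. Then $0<g_{\rm mon}\le g(\mathbb I_D)=\mu(D)t(D)$, while (2) gives $g_{\rm box}\ge\mu(D)^2$. Hence $\kappa(t)\ge C$.

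Conversely, suppose $C<\infty$ and let $D\subseteq\mathcal I_0^n$. Minimise $\sum_{z\le n}\pi_zT(z)$ subject to $\pi\ge0$ and $\sum_{z\ge\alpha}\pi_z\ge1$ for $\alpha\in D$. The dual linear program maximises $\mu(D)$ over measures on $D$ that satisfy the packing condition for $z\le n$. These measures are packings, as one sees by replacing $z$ with $z\wedge n$. So there is a feasible $\pi^D$ of cost at most $C\,t(D)$.

If $F$ has finite cost, the sets $D_u=\{F>u\}$, $u>0$, are finite down-sets. The survival net $G$ of $\int_0^{F_0}\pi^{D_u}\,du$ satisfies $G\ge F$ and $\sum t_\alpha G_\alpha\le C\sum t_\alpha F_\alpha$. Thus $g(G)\le C\,g(F)$. ∎

*Remark 2.3.* Since $G\ge F$, the summability conditions of Lemma 2.1 pass from $F$ to $G$. Domination also gives $G_{\alpha\vee\beta}/(G_\alpha G_\beta)\le1/\max(F_\alpha,F_\beta)$. Hence, for coupled increments with $\mathbb E[\Delta S_\alpha\Delta S_\beta]\ge0$, the product of second moment and expected time for the box is at most $\kappa(t)$ times that for the down-set $\{F>U\}$.

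## 3. Main Theoretical Results

A *parking function* of length $n$ is a vector $p\in\{1,\dots,n\}^n$ lying below some permutation of $(1,\dots,n)$. Summing over these, define
$$P_n=\sum_p2^{|p|-\binom{n+1}2},\qquad \lambda_d=\frac{2^{d-1}(d-1)!}{P_{d-1}},$$
with $P_0=1$. Let $\xi=1.48807\ldots$ be the least positive zero of
$$E(s)=\sum_{n\ge0}2^{-\binom n2}\frac{(-s)^n}{n!}.$$
This constant is known from the enumeration of acyclic digraphs [17].

**Theorem 3.1.** *For every $d\ge1$,*
$$\lambda_d\le\kappa_d\le(3/2)^d .$$
*The first inequality is an equality for $d\le3$, so that*
$$\kappa_1=1,\qquad\kappa_2=2,\qquad\kappa_3=16/5.$$
*The limit of $\kappa_d^{1/d}$ exists and lies in $[\xi,3/2]$.*

The proof occupies Sections 3.1 to 3.3.

### 3.1. Upper bound for product costs

A *product cost* has the form $t_\alpha=\prod_it_i(\alpha_i)$. Put $T_i(k)=\sum_{j\le k}t_i(j)$ and $T_i(-1)=0$.

**Proposition 3.2.** *For a product cost, let $q_i=\sup_kT_i(k-1)/T_i(k)$. Then*
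$$\kappa(t)\le\prod_{i=1}^d(1+q_i)\le2^d.$$

*Remark 3.3.* The dyadic cost has $q_i=1/2$. This remains true if each increment is charged for all the terms $S_{\alpha-r}$ that it contains, since then $T_i(k)=3\cdot2^k-2$.

*Proof.* We use a second moment argument with the usual symmetrisation of Schur's test. First fix a coordinate and drop the subscript $i$. Set $c=(1+q)^2/(1+q+q^2)$ and
$$\psi(x,y)=\frac{T(y)+T(y-1)}{T(x)^2}\,\mathbb I\{y\le x\},\qquad \Lambda(x,x')=\frac{c\,T(x)^2}{T(x\vee x')^3}.$$
With $\rho=T(k-1)/T(k)\le q$, we have
$$\big(T(k)+T(k-1)\big)^2t(k)=\frac{(1+\rho)^2}{1+\rho+\rho^2}\big(T(k)^3-T(k-1)^3\big)$$
and, for $k\ge1$,
$$\frac{t(k)}{T(k)^3}=\frac{\rho^2}{1+\rho}\big(T(k-1)^{-2}-T(k)^{-2}\big).$$
Both prefactors increase with $\rho\in[0,1]$. Telescoping gives
$$\sum_y\psi(x,y)t(y)=1,\tag{3}$$
$$\sum_y\psi(x,y)\psi(x',y)t(y)\le\frac{c\,T(x\wedge x')^3}{T(x)^2T(x')^2}=\sqrt{\Lambda(x,x')\Lambda(x',x)},\tag{4}$$
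$$\sum_{x'}\Lambda(x,x')t(x')\le c\Big(1+\frac{q^2}{1+q}\Big)=1+q.\tag{5}$$

Now let $\psi$ and $\Lambda$ denote the products of these kernels over all coordinates, and put $C=\prod_i(1+q_i)$. Each factor of $\Lambda(x,\cdot)$ decreases to zero, so $\Lambda(x,\cdot)$ is the survival net of a product measure. By (1) and (5), every packing $\mu$ satisfies $\sum_{x'}\Lambda(x,x')\mu_{x'}\le C$.

Given a finite down-set $D$, let $f(y)=\sum_{x\in D}\mu_x\psi(x,y)$. This function vanishes outside $D$, and $\sum_y f(y)t_y=\mu(D)$ by (3). By (4) and the arithmetic–geometric mean inequality,
$$\sum_yf(y)^2t_y\le\sum_{x,x'\in D}\mu_x\mu_{x'}\Lambda(x,x')\le C\mu(D).$$
The Cauchy–Schwarz inequality gives $\mu(D)^2\le t(D)\,C\mu(D)$, and Lemma 2.2 concludes. ∎

### 3.2. Lower bound from affine permutations

Let $d\ge2$ and $\ell\equiv\binom d2\pmod d$, and set
$$A=\{x\in\mathbb Z^d:\ |x|=\ell,\ x_1,\dots,x_d\text{ distinct modulo }d\}.$$
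Up to translation, $A$ is the affine symmetric group in window notation. The next proof uses the encoding of juggling patterns by cards [13].

**Lemma 3.4.** *For every $z\in\mathbb Z^d$, at most $2^{|z|-\ell}$ points $x\in A$ satisfy $x\le z$.*

*Proof.* Given such an $x$, introduce a car for each $i\le d$ and $j\in\mathbb Z$. It starts at the site $z_i+jd$, drives downwards, and stops at $x_i+jd$. Exactly one car stops at each integer. The number of cars that drive from $k$ to $k-1$ is
$$n_k=\sum_i\Big\lfloor\frac{z_i-k}d\Big\rfloor-\sum_i\Big\lfloor\frac{x_i-k}d\Big\rfloor .$$
The second sum equals $(\ell-dk-\binom d2)/d$, so $n_k$ does not depend on $x$. Also $n_1+\dots+n_d=|z|-\ell$.

Order the cars by increasing starting site, breaking ties by $i$. Among the $n_k+1$ cars that visit $k$, let $c_k$ be the rank of the one that stops there. The sequence $(c_k)$ has period $d$.

For fixed $z$, this sequence determines $x$. Indeed, the rank of a car at its starting site depends only on $z$. A car of rank $s$ at site $k$ stops if $s=c_k$. Otherwise its rank at $k-1$ is $s-\mathbb I\{c_k<s\}$ plus the number of cars starting at $k-1$.

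The number of points $x$ is therefore at most $\prod_{k=1}^d(n_k+1)\le2^{|z|-\ell}$. ∎

**Proposition 3.5.** *We have $\kappa_d\ge\lambda_d$, and $\liminf_d\lambda_d^{1/d}=\xi$.*

*Proof.* Fix $K\in\mathbb N$ and let $\eta=1-2^{-K-1}$. Let $\mu$ give mass $\eta^d2^{\ell+d}$ to each point of $A$ whose entries are all at least $K$. If $\mathcal I_0^z$ contains such a point, then $T(z)=\prod_i(2^{z_i+1}-1)\ge\eta^d2^{|z|+d}$. By Lemma 3.4, $\mu$ is a packing. Let $D$ be the down-set generated by its support.

Let $\ell\to\infty$ and put $V=(\ell/d)^{d-1}/(d-1)!$. Each residue class in $(\mathbb Z/d\mathbb Z)^{d-1}$ contains $(1+o(1))V$ points of the simplex $\{y\in\mathbb N_0^{d-1}:|y|\le\ell\}$. Any $d-1$ integers that are distinct modulo $d$ extend uniquely to a point of $A$. Hence
$$\mu(D)=(1+o(1))\,\eta^d2^{\ell+d}\,d!\,V.$$

For $y\in\mathbb Z^{d-1}$, let $\delta(y)$ be the minimum of $|x|-|y|$ over the $x\in\mathbb Z^{d-1}$ with $x\ge y$ and with entries distinct modulo $d$. It depends only on the residue class of $y$. If $(y,k)\in D$, then $|y|+k\le\ell-\delta(y)$. Summing over $k$ and $y$ gives
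$$t(D)\le(1+o(1))\,2^{\ell+1}V\sum_{y\bmod d}2^{-\delta(y)}.$$

To bound the last sum we use Pollak's circle argument (see [14]). For each class, choose a representative $y$ and a minimiser $x$, and let $\rho$ be the residue that $x$ misses. No interval $[y_i,x_i]$ contains an integer congruent to $\rho$, since $x_i$ could otherwise be lowered. So the representatives of $y-\rho$ and $x-\rho$ in $\{1,\dots,d-1\}^{d-1}$ are a parking function $p$ and a permutation above it, and $\delta(y)=\binom d2-|p|$.

The pair $(\rho,p)$ determines the class of $y$, so the sum is at most $dP_{d-1}$. Lemma 2.2 gives $\kappa_d\ge\eta^d\lambda_d$. Letting $K\to\infty$ proves the first claim.

Kreweras [15] proved that $\sum_pq^{\binom n2-|p|}$, summed over parking functions of length $n-1$, is the inversion enumerator $J_n(q)$ of labelled trees on $n$ vertices. Mallows and Riordan [16] proved the power series identity
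$$\sum_{n\ge1}(q-1)^{n-1}J_n(q)\frac{s^n}{n!}=\log\sum_{n\ge0}q^{\binom n2}\frac{s^n}{n!}.$$
Taking $q=1/2$ and replacing $s$ by $-s$ yields
$$\sum_{n\ge1}\frac{s^n}{n\lambda_n}=-\log E(s).$$
The coefficients are positive. By Pringsheim's theorem, the radius of convergence is the first positive singularity, which is $\xi$. This proves the second claim. ∎

### 3.3. Exact values for two and three indices

**Proposition 3.6.** *We have $\kappa_2=2$. The supremum of $\kappa(t)$ over product costs on $\mathbb N_0^2$ is $e$.*

*Proof.* Let $\mu$ be a packing, and let $(k,h_k)$ be the top of the $k$th column of a finite down-set $D$. For the dyadic cost,
$$\mu(D)\le\sum_kT_1(k)T_2(h_k)\le2\sum_kt_1(k)T_2(h_k)=2t(D).$$
Since $\lambda_2=2$, this gives $\kappa_2=2$.

For a general product cost we average over geometric scales, a device familiar from approximation algorithms [18]. Put $H(s)=T_2(h_k)$ for $T_1(k-1)<s\le T_1(k)$, with $H=0$ for empty columns. The columns with $s\le T_1(k)\le es$ lie in one box of cost at most $esH(s)$, which therefore bounds their total mass. Integrating against $ds/s$ counts each column with weight one. Hence $\mu(D)\le e\int_0^\infty H=e\,t(D)$.

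For sharpness, take $t_\alpha=b^{|\alpha|}$ with $b>1$, and $D=\{|\alpha|\le\ell\}$. Put $\eta=1-b^{-K-1}$. Give mass $\eta^2b^{\ell+1}e\ln b/(b-1)^2$ to each $x\ge(K,K)$ with $|x|=\ell$. A box containing $n\ge1$ of these points costs at least $\eta^2b^{\ell+n+1}/(b-1)^2$. Since $b^n\ge en\ln b$, this measure is a packing.

It has $\ell+1-2K$ atoms, and $t(D)\le(\ell+1)b^{\ell+1}/(b-1)$. Letting $\ell\to\infty$ and then $K\to\infty$ gives $\kappa(t)\ge e\ln b/(b-1)$, which tends to $e$ as $b\downarrow1$. ∎

**Proposition 3.7.** *We have $\kappa_3=16/5$.*

*Proof.* Since $P_2=5/2$, we have $\lambda_3=16/5$. It remains to show that $\mu(D)\le\frac{16}5t(D)$ for every packing $\mu$ and finite down-set $D$.

Let $M$ be the set of maximal elements of $D$, and let $D'=D\setminus M$. Restricting $\mu$ to $D$ and moving mass upwards both preserve the packing condition. We may therefore assume that $\mu$ is supported on $M$. Put
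$$w(x)=2^{-|x|-3}\mu_x,\qquad\theta(z)=\prod_{i=1}^3(1-2^{-z_i-1}),$$
and extend $w$ by zero to $\mathbb Z^3$. The packing condition becomes
$$\sum_{x\le z}w(x)2^{|x|}\le\theta(z)2^{|z|},\qquad z\in\mathbb N_0^3.\tag{6}$$
In particular $w\le\theta\le1$ on $M$. We must prove that $t(D)\ge\frac52\sum_xw(x)2^{|x|}$.

*Step 1: a quadratic lower bound.* For $m\in\{1,2,3\}$ and $y\in\mathbb Z^3$, define
$$f_m(y)=\frac12\sum_{i=1}^3\sum_{j\ge0}w(y+e_i+je_m).$$
This function vanishes on $\mathbb N_0^3\setminus D'$. The identity $1=2f_m-f_m^2+(1-f_m)^2$ gives
$$t(D')\ge2L-Q+R,\tag{7}$$
where
$$L=\frac13\sum_m\sum_{y\in\mathbb N_0^3}2^{|y|}f_m(y),\qquad Q=\frac13\sum_m\sum_{y\in\mathbb Z^3}2^{|y|}f_m(y)^2,$$
$$R=\frac13\sum_m\sum_{y\in D'}2^{|y|}(1-f_m(y))^2.$$
Applying (6) at the points $x+e_i$ gives
$$B:=\frac14\sum_{x,x'\in M}w(x)w(x')2^{|x'|}\,\#\{i:x'\le x+e_i\}\le\frac12\sum_{x\in M}w(x)2^{|x|}\sum_i\theta(x+e_i).\tag{8}$$

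*Step 2: $Q\le B+R$.* For $x,x'\in M$ with $k=|x|-|x'|\ge0$, let
$$n=\#\{(m,i,i'):x-x'=ke_m+e_i-e_{i'}\}.$$
Expand the square in $Q$. The equation $x-e_i-je_m=x'-e_{i'}-j'e_m$ forces $j=j'+k$, and the weights $2^{|x'|-1-j'}$ sum to $2^{|x'|}$. So the coefficient of $w(x)w(x')2^{|x'|}$ in $Q$ is $n/12$ if $x=x'$, and $n/6$ for an unordered pair of distinct points.

If $x=x'$, then $n=9$, and the coefficients in $Q$ and $B$ are both $3/4$.

If $x\ne x'$, the two points are incomparable. When $n>0$, the vector $x-x'$ then has exactly one negative entry. That entry determines $i'$, and $x'\le x+e_{i'}$. There are three cases.

- If $k=0$, then $n=3$. Both orderings of the pair contribute to $B$, so both coefficients are $1/2$.
- If $k=1$ and $x-x'=e_a+e_b-e_c$ with $\{a,b,c\}=\{1,2,3\}$, then $n=2$. The coefficient is $1/3$ in $Q$ and at least $1/4$ in $B$. Call such a pair *exceptional*.
- Otherwise $ke_m+e_i$ determines $(m,i)$, so $n=1$. The coefficient is $1/6$ in $Q$ and at least $1/4$ in $B$.

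Hence $Q-B$ is at most the sum of $\frac1{12}w(x)w(x')2^{|x'|}$ over exceptional pairs.

For an exceptional pair put $y=x\wedge x'$, so that $x'=y+e_c$ and $x=y+e_a+e_b$. For $0\le s\le y_c$ the point $y-se_c$ lies in $D'$. In the sum defining $f_c(y-se_c)$, the point $x'$ occurs once. Every other point in that sum is strictly below $x$ or strictly above $x'$, and so is not in $M$. Thus $f_c(y-se_c)=w(x')/2\le1/2$.

These terms contribute to $R$ at least
$$\frac1{12}\sum_{s=0}^{y_c}2^{|y|-s}=\frac1{12}2^{|x'|}(1-2^{-x_c-1})\ge\frac1{12}2^{|x'|}w(x)w(x').$$
An exceptional pair is determined by $(x',c)$, and a line in direction $c$ contains at most one point of $M$. So no term of $R$ is used twice, and $Q\le B+R$.

*Step 3: the boundary terms.* Let $r=e_I+Je_{I'}$, where $I,I',J$ are independent, $I$ and $I'$ are uniform on $\{1,2,3\}$, and $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. Then
$$L=\frac32\sum_{x\in M}w(x)2^{|x|}\,\mathbb P(r\le x).$$
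Also $t(M)\ge\sum_{x\in M} w(x)2^{|x|}/\theta(x)$. Combining these facts with (7), (8) and Step 2 gives
$$t(D)\ge\sum_{x\in M}w(x)2^{|x|}\Big[\frac1{\theta(x)}+3\,\mathbb P(r\le x)-\frac12\sum_i\theta(x+e_i)\Big].$$

Put $\epsilon_i=2^{-x_i-1}$ and $u_i=\epsilon_i/(1-\epsilon_i)$, so that $u_i/2\le\epsilon_i\le u_i$. The probability $\mathbb P(r_i>x_i)$ equals $\frac49$ if $x_i=0$, and $\frac49\epsilon_i$ if $x_i\ge1$. In both cases it is at most $\frac49u_i$. Using also $\theta(x+e_i)\le\prod_{j\ne i}(1-\epsilon_j)$, we obtain
$$\frac1{\theta(x)}\ge1+\sum_iu_i+\sum_{i<j}u_iu_j,\qquad 3\,\mathbb P(r\le x)\ge3-\frac43\sum_iu_i,$$
$$\frac12\sum_i\theta(x+e_i)\le\frac32-\sum_i\epsilon_i+\frac12\sum_{i<j}\epsilon_i\epsilon_j.$$
The bracket is therefore at least $\frac52+\sum_i(\epsilon_i-u_i/3)\ge\frac52$, as required. ∎

*Proof of Theorem 3.1.* For $d=1$ every non-empty finite down-set is a box, so $\kappa_1=1=\lambda_1$. The two bounds are Propositions 3.2 and 3.5. The other exact values are Propositions 3.6 and 3.7.

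A product of packings is a packing, and a product of down-sets is a down-set. Lemma 2.2 therefore gives $\kappa_{d+d'}\ge\kappa_d\kappa_{d'}$. The limit exists by Fekete's lemma, and the two bounds place it in $[\xi,3/2]$. ∎

### 3.4. An explicit distribution for $N$

The extremal variances above are concentrated on one hyperplane. We now consider variances that are *regular*, meaning that $v_\alpha/t_\alpha$ is non-increasing and $0<\sum\sqrt{v_\alpha t_\alpha}<\infty$. The net $F=\sqrt{v/t}$ then gives $g_{\rm mon}=(\sum\sqrt{v_\alpha t_\alpha})^2$. This is the optimum of MIMC with no constraint on the sample sizes.

**Proposition 3.8.** *Let $d=2$, with dyadic cost and regular variances, and let $F=\sqrt{v/t}$. The law*
$$\mathbb P(N=z)\propto F_z-F_{z+e_2}$$
*has $g\le(2\ln2)\,g_{\rm mon}$. No smaller constant holds for all regular variances, even with the optimal law of $N$.*

*Proof.* The survival net of this law is proportional to $G_\alpha=\sum_{j\ge0}F_{\alpha+je_1}$, which is linear in $F$. Hence
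$$\Phi(F)=\sum_\alpha t_\alpha\Big(\frac{F_\alpha^2}{G_\alpha\ln2}+\frac{G_\alpha}2\Big)$$
is convex and positively homogeneous.

Suppose first that $F=\mathbb I_D$ for a finite down-set $D$. A row $\{(k,l):0\le k<n\}$ of $D$ contributes to $\Phi(F)-2t(D)$ the amount
$$2^{n+l}\sum_{j=1}^n2^{-j}\Big(\frac1{j\ln2}+\frac j2-2\Big).$$
The infinite series sums to zero. Its terms are negative for $j\le3$ and positive afterwards, so every partial sum is non-positive.

Decomposing a general $F$ into level sets now gives $\Phi(F)\le2\sum t_\alpha F_\alpha$. By the arithmetic–geometric mean inequality, $g(G)/(2\ln2)\le(\Phi(F)/2)^2\le g_{\rm mon}$.

For sharpness take $v=t\,\mathbb I_D$ with $D=\{|\alpha|\le\ell\}$. Then $\sqrt{g_{\rm mon}}=t(D)\sim\ell2^{\ell+1}$. With $\eta=1-2^{-K-1}$, put
$$\mu_\alpha=\frac{2\eta^2}{\ln2}\,\frac{2^{|\alpha|}}{(\ell+1-|\alpha|)^2}\qquad\text{for }\alpha\in D,\ \alpha\ge(K,K).$$
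If $|z|\le\ell$, the box $\mathcal I_0^z$ has at most $j$ points with $|\alpha|=|z|+1-j$. If $|z|=\ell+n$ with $n\ge1$, it has at most $j+n\le2^nj$ points with $|\alpha|=\ell+1-j$. In either case,
$$\mu(\mathcal I_0^z)\le\frac{2\eta^2}{\ln2}\sum_{j\ge1}\frac{2^{|z|+1-j}}j=\eta^22^{|z|+2}.$$
This is at most $T(z)$ when $z\ge(K,K)$, so $\mu$ is a packing.

As $\ell\to\infty$, we have $\sum\sqrt{v_\alpha\mu_\alpha}\sim\eta\sqrt{2\ln2}\,\ell2^{\ell+1}$. Apply (2) and let $K\to\infty$. ∎

*Remark 3.9.* Tensor products of the last example show that the price in dimension $d$ is at least $(2\ln2)^{\lfloor d/2\rfloor}$ even among regular variances. On the other hand, if $v$ is regular and both $v$ and $t$ have product form, then $\sqrt{v/t}$ is a survival net and nothing is lost.

## 4. Numerical Values and Examples

### 4.1. Values of the price

Enumeration of parking functions gives $P_3=79/8$ and $P_4=3377/64$. Theorem 3.1 then reads as follows.

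| $d$ | lower bound $\lambda_d$ | $\kappa_d$ | upper bound $(3/2)^d$ |
|---|---|---|---|
| 1 | $1$ | $1$ | $1.5$ |
| 2 | $2$ | $2$ | $2.25$ |
| 3 | $16/5$ | $16/5$ | $3.375$ |
| 4 | $384/79\approx4.861$ | open | $\approx5.063$ |
| 5 | $24576/3377\approx7.277$ | open | $\approx7.594$ |

### 4.2. Equal or independent components

Two special families of laws appear in [1]: those with equal components and those with independent components. Neither has a bounded price, even for $d=2$.

Take the dyadic cost and the regular variances $v_\alpha=t_\alpha\mathbb I\{|\alpha|\le\ell\}$, so that $g_{\rm mon}\le4^{\ell+1}(\ell+1)^2$. Write $G_\alpha=\mathbb P(N\ge\alpha)$.

If $N_1=N_2$, then $G_{(\ell,0)}=G_{(\ell,\ell)}$, and hence $g(G)\ge v_{(\ell,0)}t_{(\ell,\ell)}=8^\ell$. The loss is at least $2^{\ell-2}/(\ell+1)^2$.

If $N_1$ and $N_2$ are independent, put $a_k=2^k\mathbb P(N_1\ge k)$ and $b_k=2^k\mathbb P(N_2\ge k)$. The arithmetic–geometric mean inequality gives
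$$g(G)\ge4^\ell\Big(\sum_{k=0}^\ell\frac1{a_kb_{\ell-k}}\Big)\Big(\sum_{k=0}^\ell a_k\Big)\Big(\sum_{k=0}^\ell b_k\Big)\ge4^\ell(\ell+1)^3.$$
The loss is at least $(\ell+1)/4$.

By contrast, Proposition 3.8 takes $N$ uniform on $\{|z|=\ell\}$ and loses at most a factor $2\ln2\approx1.39$. Here negative dependence between the components is what keeps the loss bounded.

### 4.3. Costs without product form

Let $d=2$ and $D=\{|\alpha|\le\ell\}$. Take $t_\alpha=1$ on $D$ and $t_\alpha=\binom{\ell+3}3$ elsewhere. The masses $\mu_x=T(x)$ on $\{|x|=\ell\}$ sum to $\binom{\ell+3}3$ and form a packing. Since $t(D)=\binom{\ell+2}2$, we get $\kappa(t)\ge(\ell+3)/3$. Monotonicity of the cost alone therefore gives no bound in terms of $d$.

## 5. Summary

For product costs and a fixed number of indices, a suitably chosen random box is within a constant factor of every random down-set. For the dyadic cost this factor is $2$ with two indices and $16/5$ with three, and it grows exponentially at a rate between $1.488$ and $1.5$.

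We do not know whether affine permutations are extremal in every dimension, that is, whether $\kappa_d=\lambda_d$ for $d\ge4$. The sharp constant over all product costs is open for $d\ge3$. Our results also do not cover coupled increments whose correlations have both signs.
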